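\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\def\E{{\bf E}}
\def\P{{\bf P}}
\def\R{{\bf R}}
\def\F{{\cal F}}
\def\U{{\cal U}}
\def\e{\varepsilon}

\title{Controlled options with fixed volume:\\ an exact reduction to two American options}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The holder of a controlled (swing) option with fixed volume must trade one unit of a commodity at a fixed price before a finite deadline, at a bounded rate of her choice. We solve this problem exactly in terms of two single-exercise American options, for every exponential L\'evy model with constant interest rate $r>0$ and yield $q\ge0$. The exercise surface is the product of two American exercise boundaries. One is evaluated at the time needed to trade the remaining volume, the other at the spare time. The price is that of a portfolio of American forwards with different strikes. The same results hold in discrete time with i.i.d.\ returns. Among smooth payoffs with one simple zero, only spreads of two power claims and their limits can have product thresholds in all binomial models. For the controlled put, where the volume is optional, we obtain upper and lower bounds by portfolios of American puts. These bounds coincide in the perpetual case.
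\end{abstract}

\section{Introduction}

Contracts that let the holder spread a purchase or a sale over time are common in energy trading. In discrete form they lead to multiple stopping; see, e.g., Jaillet {\it et al} (2004), Carmona and Touzi (2008), Bardou {\it et al} (2010). Dokuchaev (2010) introduced controlled options, where the holder selects an adapted exercise rate $u(t)\in[0,L]$ with total volume one. He priced them by regularized Bellman equations and found the optimal control in cases where early exercise is worthless. He left open the put with positive interest rate, and asked how it is related to the Stefan problem of the American option.

Later work characterized the price of such contracts by a Bellman equation in time, price and volume (Benth {\it et al} (2011), Basei {\it et al} (2014)), and by a first-order backward stochastic partial differential equation (Bender and Dokuchaev (2016)). For finitely many rights and a finite horizon, the exercise boundaries are found recursively, with a new free boundary problem for each number of rights (De Angelis and Kitapbayev (2018), Ano (2026)). In all these descriptions, the exercise threshold is an unknown function of two variables, time and volume.

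We show that the two variables separate when the volume is fixed, the payoff is linear and the log-price is a L\'evy process. Let $a$ be the time needed to trade the remaining volume at the full rate, and let $b=T-t-a$ be the spare time. The holder of a contract to sell at the price $K$ should sell when
\[
S(t)<K\,\alpha(a)\,\beta(b)
\]
and wait when the opposite strict inequality holds. Here $\alpha$ and $\beta$ are the exercise boundaries of two ordinary optimal stopping problems that do not interact. For a positive yield, they are, up to a constant factor, the boundaries of the long and the short American forward. The price is an integral of one American price against the second derivative of the other (Theorem \ref{ThMain}). These are exact identities, valid for every finite horizon and every feasible rate bound. We have not found them in the literature, even for the Black--Scholes or the binomial model.

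Several ingredients are known. Writing a convex function as a mixture of put payoffs is the device of Breeden and Litzenberger (1978). For American puts, such a representation in the strike, and its link with Gittins indices, appear in Bank and F\"ollmer (2003). The American forward is studied by Hok and Tse (2024) and by Bayraktar (2026), who identifies its exercise signal with a Gittins index. For perpetual problems, the Wiener--Hopf factor solves single stopping (Mordecki (2002)) and gives a recursion for the thresholds of multiple stopping (Leung {\it et al} (2015)). The latter is the closest precedent for our perpetual case. Our price formula has the form of the formula of Whittle (1980) for bandits; see also Nash (1980). The new point is that a swing contract on a single asset with a finite deadline has this structure.

Section \ref{SecD} defines the contracts. Section \ref{SecM} describes the market and the two American options. Section \ref{SecF} contains the main theorem, its discrete time version and a converse. Section \ref{SecP} treats the put. All proofs are collected in the Appendix.

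\section{Controlled options: definitions}\label{SecD}

Let $S(t)$ be the price of a commodity. Fix a strike $K>0$, a rate bound $L>0$ and a maturity $T>1/L$. A control is a progressively measurable process $u(t)\in[0,L]$. Its value is
\begin{equation}\label{J}
J(u)=\E\int_0^T e^{-rt}u(t)\,(K-S(t))\,dt ,
\end{equation}
where $\E$ is the expectation under a given pricing measure $\P$.

\subsection*{Options with fixed cumulated weight}
Let $T<\infty$, and let $\U_1$ be the set of controls with $\int_0^Tu(t)dt=1$. The price of the option is $c=\sup_{u\in\U_1}J(u)$. This is the first class of options in Dokuchaev (2010), with $g(x)=x$ and $f(x,t)=e^{r(T-t)}(K-x)$ in his notation. It is also the swing contract whose minimal and maximal volumes are equal.

\subsection*{The controlled put}
Let $T\le\infty$, and let $\U_\le$ be the set of controls with $\int_0^Tu(t)dt\le1$. The price of the put is $p=\sup_{u\in\U_\le}J(u)$. Replacing $K-S(t)$ by $(K-S(t))^+$ in (\ref{J}) does not change $p$, since $u$ can be replaced by $u\,{\mathbb I}_{\{S<K\}}$.

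\subsection*{The two clocks}
Put $A=1/L$ and $B=T-A$. For a control $u$, put $v=u/L$ and
\begin{equation}\label{ab}
a(t)=A-\int_0^tv(t')dt',\qquad b(t)=B-\int_0^t(1-v(t'))dt' .
\end{equation}
Then $a(t)+b(t)=T-t$. The clock $a$ runs while the holder exercises, and the clock $b$ runs while she waits. Let
\[
\zeta=\inf\{t:\ a(t)=0\ \hbox{ or }\ b(t)=0\}.
\]
For $u\in\U_1$, no choice is left after $\zeta$: we have $u=0$ if $a=0$, and $u=L$ if $b=0$.

\section{Market model}\label{SecM}

We assume that $S(t)=sZ(t)$, where $s>0$, $Z(t)=e^{X(t)}$, and $X$ is a L\'evy process with $X(0)=0$ such that
\begin{equation}\label{model}
\E Z(t)=e^{(r-q)t},\qquad r>0,\quad q\ge0 .
\end{equation}
Here $r$ is the interest rate and $q$ is the dividend or convenience yield. Nothing else is required of $X$. The filtration $\F_t$ is the usual augmentation of the one generated by $X$. The model of Dokuchaev (2010) is the case where $X$ is a Brownian motion with drift and $q=0$.

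\subsection*{Two American options}
Below, $\tau$ runs over stopping times and $s,k\ge0$. The first option is to sell at unit rate without interruption, with the right to quit for good:
\begin{equation}\label{U}
U(a,s)=\sup_{\tau\le a}\E\int_0^\tau e^{-rt}(K-sZ(t))\,dt .
\end{equation}
The second is to sell one unit at a single time. It is the American forward $F$ if the sale is obligatory, and the American put $P$ if it is not:
\begin{equation}\label{FP}
F(b,s,k)=\sup_{\tau\le b}\E\, e^{-r\tau}(k-sZ(\tau)),\qquad
P(b,s,k)=\sup_{\tau\le b}\E\, e^{-r\tau}(k-sZ(\tau))^+ .
\end{equation}
For $P$ we allow $b=\infty$, with zero payoff on $\{\tau=\infty\}$. We use one published result. Let $Y$ be the infimum of $Z$ up to an independent exponential time with rate $r$. By Mordecki (2002),
\begin{equation}\label{Mord}
P(\infty,s,k)=\E\,(k-sY/\E Y)^+ ,
\end{equation}
and this equals $k-s$ exactly when $s\le k\,\E Y$.

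\begin{lemma}\label{L1}
\begin{enumerate}
\item[(i)] There is a non-decreasing function $\alpha:(0,\infty)\to[1,\infty)$ such that $U(a,s)>0$ if and only if $s<K\alpha(a)$. The measure $m_a(dk)=U''_{ss}(a,dk)$ is carried by $(0,K\alpha(a)]$, has total mass $\int_0^ae^{-qt}dt$, and satisfies
\[
U(a,s)=\int(k-s)^+\,m_a(dk).
\]
\item[(ii)] For $W=F$ or $W=P$, there is a non-increasing function $\beta_W$ with values in $(0,\infty]$ such that, for $b,s,k>0$, we have $W(b,s,k)=k-s$ if and only if $s\le k\beta_W(b)$.
\end{enumerate}
\end{lemma}

\section{Pricing of options with fixed cumulated weight}\label{SecF}

\begin{theorem}\label{ThMain}
Assume (\ref{model}) and let $1/L<T<\infty$.
\begin{enumerate}
\item[(i)] The price of the option with fixed volume is
\begin{equation}\label{price}
c=L\int F(T-1/L,\,s,\,k)\;m_{1/L}(dk).
\end{equation}
\item[(ii)] Let $\Gamma(a,b)=K\alpha(a)\beta_F(b)$. An optimal control exists. Every optimal control satisfies, $dt\times d\P$-a.e.\ on $\{t<\zeta\}$,
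\begin{equation}\label{rule}
u(t)=\begin{cases}L,& S(t)<\Gamma(a(t),b(t)),\\ 0,& S(t)>\Gamma(a(t),b(t)).\end{cases}
\end{equation}
\item[(iii)] If the law of $S(t)$ has no atoms for $t>0$, then, up to null sets, exactly one admissible control satisfies (\ref{rule}). It is the unique optimal control.
\end{enumerate}
\end{theorem}

Thus the option is worth as much as a portfolio of American forwards with maturity $T-1/L$. The distribution of their strikes depends neither on $T$ nor on the current price. For $q=0$ we have $\beta_F=\infty$, and the rule is to sell as early as possible. For $q>0$ we have $\beta_F\le r/q$, as one sees by taking small deterministic $\tau$ in (\ref{FP}), so $\Gamma$ is finite.

\begin{remark}{\rm
Let $q>0$ and $k=qK/r$. For bounded $\tau$,
\[
\E\,e^{-r\tau}(sZ(\tau)-k)=s-k+q\,\E\int_0^\tau e^{-rt}(K-sZ(t))\,dt .
\]
Hence $qU$ is the time value of the long American forward with strike $k$. Write the exercise region of the long forward as $\{s\ge k\beta_{\rm long}\}$, and put $\beta_{\rm short}=\beta_F$. Then
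\[
\Gamma(a,b)=\frac qr\,K\,\beta_{\rm long}(a)\,\beta_{\rm short}(b).
\]
}\end{remark}

\begin{remark}{\rm
Since $u(S-K)=L(S-K)+(L-u)(K-S)$, a contract to buy is a strip of forwards plus a contract to sell with the two clocks interchanged. The buyer should therefore buy when $S(t)>K\alpha(b(t))\beta_F(a(t))$. A constraint $u\in[d_0,d_1]$ reduces to ours by subtracting $d_0$ and rescaling the volume.
}\end{remark}

\begin{remark}{\rm
The following heuristic picture is not used in the proofs. Separate the returns that occur during exercise from those that occur during waiting. The price becomes a product of two independent copies of $Z$, and the holder decides at each moment which copy moves. This is a two-armed bandit, and (\ref{rule}) compares the indices of its arms.
}\end{remark}

\subsection{Multi-exercise options}

Theorem \ref{ThMain} rests on an exact result in discrete time. Let $S_{n+1}=S_nR_{n+1}$, where $R_{n+1}$ is independent of the information at date $n$ and is distributed as a given random variable $R>0$. Let $\rho\in(0,1)$ be the discount factor, with $\rho\,\E R\le1$. Put
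\[
Qg(s)=\rho\,\E g(sR),\qquad f(s)=\kappa-\theta s,\qquad \kappa,\theta>0 .
\]
The holder has $i$ rights and $j$ passes. At each date, until the rights are gone, she either uses a right and receives $f(S_n)$, or uses a pass. In the {\em firm} contract she must exercise when $j=0$. This is the swing contract with exactly $i$ exercises on $i+j$ dates. In the {\em cancellable} contract, needed for the put, she may also end the contract when $j=0$.

The values satisfy $V_{0j}=0$ and
\begin{equation}\label{DP}
V_{ij}=\max\{f+QV_{i-1,j},\ QV_{i,j-1}\},\qquad i,j\ge1 .
\end{equation}
Moreover, $V_{i0}=f+QV_{i-1,0}$ in the firm case, and $V_{i0}=(f+QV_{i-1,0})^+$ in the cancellable case. In the cancellable case we also allow $j=\infty$.

The counterparts of (\ref{U}) and (\ref{FP}) are
\begin{equation}\label{rec}
U_i=(f+QU_{i-1})^+,\qquad W_j(s,k)=\max\{k-s,\ QW_{j-1}(s,k)\}.
\end{equation}
Here $Q$ acts on $s$, and $U_0=0$. In the firm case, $W_0=k-s$. In the cancellable case, $W_0=(k-s)^+$ and $W_\infty=\lim_jW_j$. The proof below shows that there are $\gamma_i\in(0,\infty)$, $\beta_j\in(0,\infty]$ and finite measures $\mu_i$ on $(0,\gamma_i]$ such that, for $i,j\ge1$ and $s,k>0$,
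\[
U_i(s)>0\iff s<\gamma_i,\qquad W_j(s,k)=k-s\iff s\le k\beta_j,
\]
and $U_i(s)=\int(k-s)^+\mu_i(dk)$. We put $\mu_0=0$.

\begin{theorem}\label{ThD}
For both contracts,
\begin{equation}\label{dprice}
V_{ij}(s)=\int W_j(s,k)\,\mu_i(dk).
\end{equation}
Let $i,j\ge1$. Exercising attains the maximum in (\ref{DP}) if and only if $s\le\gamma_i\beta_j$, and passing attains it if and only if $s\ge\gamma_i\beta_j$. The losses caused by the two actions satisfy
\begin{align}
\Delta^1_{ij}(s):=V_{ij}(s)-f(s)-QV_{i-1,j}(s)&\ \ge\ \theta\,[\,W_j(s,\gamma_i)-(\gamma_i-s)\,],\label{loss1}\\
\Delta^0_{ij}(s):=V_{ij}(s)-QV_{i,j-1}(s)&\ \ge\ (1-\rho)\,U_i(s/\beta_j).\label{loss0}
\end{align}
\end{theorem}

With $N$ dates, recursion (\ref{DP}) involves of order $N^2$ functions of the price. By Theorem \ref{ThD}, the $2N$ functions (\ref{rec}) determine all of them.

For example, take the firm contract with $f(s)=1-s$ and $\rho=4/5$, and let $R$ equal $2$ or $1/2$ with probabilities $1/4$ and $3/4$. Then $(\gamma_1,\gamma_2,\gamma_3)=(1,\frac{16}{13},\frac{196}{139})$ and $(\beta_1,\beta_2)=(\frac23,\frac47)$. Solving (\ref{DP}) directly gives the threshold $\frac{64}{91}=\gamma_2\beta_2$ in the state $(2,2)$, and $\frac{112}{139}=\gamma_3\beta_2$ in the state $(3,2)$.

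The theorem also solves the sequential assignment problem of Derman {\it et al} (1972) for these discounted payoffs. The passage from selection to assignment is classical.

\begin{corollary}\label{Cor}
Suppose that the holder must use given weights $u_1\ge\dots\ge u_N$, one per date and in any adapted order, and receives the weight times $f(S_n)$. The value is $\sum_{i=1}^N(u_i-u_{i+1})V_{i,N-i}(s)$, where $u_{N+1}=0$ and $V$ refers to the firm contract. With $n$ weights left, it is optimal to use the $i$-th largest of them, where $i$ is the least index for which the current price is at most $\gamma_i\beta_{n-i}$. Here $\beta_0=\infty$.
\end{corollary}

\subsection{Which payoffs admit product thresholds}

Consider the firm contract with a general payoff $f$ in a binomial model, that is,
\[
Qg(s)=p_1\,g(se^{y})+p_2\,g(se^{z}),\qquad y<0<z,\quad p_1,p_2>0 .
\]

\begin{theorem}\label{ThC}
Let $f\in C^3(0,\infty)$ be positive on $(0,K)$ and negative on $(K,\infty)$, with $f'(K)<0$. Suppose that, for every $y<0<z$ and all sufficiently small $p_1,p_2$, there are $\gamma_1,\gamma_2,\beta_1,\beta_2$ such that exercising in the state $(i,j)\in\{1,2\}^2$ is optimal exactly when $s\le\gamma_i\beta_j$. Then, for some real $C,\lambda,\nu$,
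\[
f(Ke^x)=C(e^{\lambda x}-e^{\nu x})\qquad\hbox{or}\qquad f(Ke^x)=Cxe^{\lambda x}.
\]
\end{theorem}

A payoff of the first kind becomes linear if $S^\lambda$ is taken as numeraire and $S^{\nu-\lambda}$ as the underlying. The second kind is the limit $\nu\to\lambda$. In this sense, linearity of the payoff cannot be dropped from Theorem \ref{ThD}.

\section{Pricing of the controlled put}\label{SecP}

The measure $m_{1/L}$ also links the controlled put with the ordinary American put.

\begin{theorem}\label{ThP}
Assume (\ref{model}) and let $1/L<T\le\infty$.
\begin{enumerate}
\item[(i)] The price of the controlled put satisfies
\begin{equation}\label{bounds}
L\int P(T-1/L,s,k)\,m_{1/L}(dk)\ \le\ p\ \le\ L\int P(T,s,k)\,m_{1/L}(dk).
\end{equation}
As $L\to\infty$, both bounds converge to the American price $P(T,s,K)$.
\item[(ii)] If $T=\infty$, then $p=L\,\E\,U(1/L,\ sY/\E Y)$. In this case, statements (ii) and (iii) of Theorem \ref{ThMain} hold for the class $\U_\le$ with $\Gamma(a,\infty)=K\alpha(a)\,\E Y$.
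\end{enumerate}
\end{theorem}

\begin{remark}{\rm
In the Black--Scholes model with volatility $\sigma$ and $q=0$, we have $\E Y=2r/(2r+\sigma^2)$. Dokuchaev (2010) suggested that the put with finite $L$ might be easier than the American put, because it avoids optimal stopping. Theorem \ref{ThP}(ii) shows that the stopping problem is still present. Even for $T=\infty$, finding the exercise boundary is the same as finding the free boundary of the finite-maturity problem (\ref{U}), with the remaining volume in the role of maturity.
}\end{remark}

\begin{remark}{\rm
For the put with finite $T$, we prove the bounds (\ref{bounds}) and not an exact formula. Mean reversion, seasonal prices and general intervals of admissible volumes are not covered by our theorems.
}\end{remark}

\section*{Appendix: Proofs}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

We write $x^-=(-x)^+$.

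\medskip\noindent
{\it Proof of Lemma \ref{L1}.}
(i) The function $U(a,\cdot)$ is a non-negative supremum of affine functions with slopes in $[-a,0]$. So it is convex, non-increasing and Lipschitz. It is non-decreasing in $a$. Small deterministic $\tau$ show that $U(a,s)>0$ for $s<K$.

Let $\tau_0=\inf\{t:X(t)\le-1\}$. Take $\varphi\in C_b^2(\R)$ with $\varphi\ge0$, $\varphi(0)=0$, and $\varphi=1$ on $(-\infty,-1]$. For $\tau\le a$, Dynkin's formula gives
\[
\P(\tau_0\le\tau)\le\E\varphi(X(\tau\wedge\tau_0))\le C\,\E(\tau\wedge\tau_0),
\]
where $C$ does not depend on $\tau$. Hence $\E\tau\le(1+aC)\E(\tau\wedge\tau_0)$. On the other hand,
\[
\E\int_0^\tau e^{-rt}Z(t)dt\ge e^{-ra-1}\E(\tau\wedge\tau_0).
\]
So $U(a,s)=0$ for $s\ge K(1+aC)e^{ra+1}$. This gives $\alpha$ and the representation by $m_a$. Finally,
\[
0\le U(a,s)-\int_0^a(Ke^{-rt}-se^{-qt})\,dt\le\int_0^a\E(sZ(t)-K)^+dt=o(s),\qquad s\to0 .
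\]
Therefore the mass of $m_a$, which is $-U'_s(a,0+)$, equals $\int_0^ae^{-qt}dt$.

(ii) The time value
\begin{equation}\label{D}
D(b,s,k)=W(b,s,k)-(k-s)
\end{equation}
is non-negative, continuous and homogeneous of degree one in $(s,k)$. It is non-increasing in $k$ and non-decreasing in $b$. This gives $\beta_W$. Since $W(b,s,k)\le P(\infty,s,k)$, formula (\ref{Mord}) gives $\beta_W\ge\E Y>0$. $\Box$

\medskip\noindent
{\it Proof of Theorem \ref{ThD}.}
We write the right side of (\ref{dprice}) in two ways, one for each action. Let $\chi=1$ for the firm contract and $\chi=0$ for the cancellable one. Terms with the factor $\chi$ are absent when $\chi=0$.

{\em Step 1: the first recursion.} Let $G_i=f+QU_{i-1}$, so that $U_i=G_i^+$. By induction, $G_i$ is convex and Lipschitz on $[0,\infty)$, its slope is at most $-\theta$, and $G_i(0)>0$. So $G_i$ has a single zero $\gamma_i$, the measure $\mu_i=U_i''$ has the stated properties, and
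\begin{equation}\label{Gminus}
G_i^-=0\ \hbox{ on }[0,\gamma_i],\qquad G_i^-(s)\ge\theta(s-\gamma_i)^+ .
\end{equation}
The affine function $\ell_i(s)=\int(k-s)\mu_i(dk)$ is the tangent of $U_i$ at $s=0$. By dominated convergence, the tangent of $QU_{i-1}$ at zero is $Q\ell_{i-1}$. Since $U_i=G_i$ near zero,
\begin{equation}\label{ell}
\ell_i=f+Q\ell_{i-1}.
\end{equation}

{\em Step 2: the second recursion.} We have $W_j(s,k)=\sup_{\tau\le j}\E\rho^\tau W_0(S_\tau,k)$, where $S_0=s$. So $W_j$ is convex and homogeneous of degree one in $(s,k)$. It is non-decreasing and $1$-Lipschitz in $k$. For $j\ge1$, put
\[
H_j(s,k)=k-s-QW_{j-1}(s,k).
\]
This function increases in $k$ with slope at least $1-\rho$. Define $\beta_j$ by $1/\beta_j=\min\{k\ge0:H_j(1,k)\ge0\}$. Then $W_j(s,k)=k-s$ if and only if $k\ge s/\beta_j$. For $s,k>0$,
\begin{equation}\label{Hplus}
W_j-QW_{j-1}=H_j^+\ge(1-\rho)(k-s/\beta_j)^+,\qquad H_j^+=0\ \hbox{ if }k\le s/\beta_j .
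\end{equation}

Consider
\[
C_j(k)=W_j(1,k)-\chi\,[\rho^jk-(\rho\,\E R)^j],\qquad k\ge0.
\]
This function is convex and non-negative; in the firm case, take $\tau=j$. It vanishes at $k=0$; in the firm case, this holds because $\rho^nS_n$ is a supermartingale. It is affine on $[1/\beta_j,\infty)$. Hence $C_j(k)=\int(k-z)^+\lambda_j(dz)$ for a finite measure $\lambda_j$ on $[0,1/\beta_j]$. By homogeneity,
\begin{equation}\label{Wrep}
W_j(s,k)=\chi\,[\rho^jk-(\rho\,\E R)^js]+\int(k-sz)^+\lambda_j(dz).
\end{equation}
Put $\Lambda_jg(s)=\int g(sz)\lambda_j(dz)$. By Fubini's theorem,
\begin{equation}\label{comm}
Q\Lambda_j=\Lambda_jQ
\end{equation}
on continuous functions of linear growth.

For $k>s/\beta_j$, the left side of (\ref{Wrep}) is $k-s$, and the positive part on the right can be dropped. Comparing the coefficients of $k$ and of $s$, we get
\begin{equation}\label{aff}
g=\chi Q^jg+\Lambda_jg\qquad\hbox{for every affine function }g .
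\end{equation}
Subtracting (\ref{aff}) with $g(s)=k-s$ from (\ref{Wrep}) gives
\begin{equation}\label{tv}
W_j(s,k)-(k-s)=\int(sz-k)^+\lambda_j(dz).
\end{equation}

{\em Step 3: the Bellman equation.} Let $\widetilde V_{ij}$ be the right side of (\ref{dprice}), and let $i,j\ge1$. By (\ref{Hplus}),
\begin{equation}\label{pass}
\widetilde V_{ij}(s)-Q\widetilde V_{i,j-1}(s)=\int H_j^+(s,k)\,\mu_i(dk)\ge(1-\rho)\,U_i(s/\beta_j).
\end{equation}
This difference is positive for $s<\gamma_i\beta_j$. It vanishes for $s\ge\gamma_i\beta_j$, because $\mu_i$ is carried by $(0,\gamma_i]$.

Integrating (\ref{Wrep}) against $\mu_i$ gives the second form,
\[
\widetilde V_{ij}=\chi Q^j\ell_i+\Lambda_jU_i .
\]
By (\ref{aff}) with $g=f$, by (\ref{comm}) and by (\ref{ell}),
\begin{equation}\label{exer}
\widetilde V_{ij}-f-Q\widetilde V_{i-1,j}
=\chi Q^j(\ell_i-f-Q\ell_{i-1})+\Lambda_j(U_i-f-QU_{i-1})=\Lambda_jG_i^- .
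\end{equation}
By (\ref{Gminus}) and (\ref{tv}), this is at least $\theta[W_j(s,\gamma_i)-(\gamma_i-s)]$, which is positive for $s>\gamma_i\beta_j$. The function (\ref{exer}) vanishes for $s\le\gamma_i\beta_j$, because then $sz\le\gamma_i$ on the support of $\lambda_j$.

So the differences (\ref{pass}) and (\ref{exer}) are non-negative, and at each $s$ one of them is zero. This is (\ref{DP}) for $\widetilde V$. Further, $\widetilde V_{0j}=0$, and $\widetilde V_{i0}$ equals $\ell_i$ in the firm case and $U_i$ in the cancellable case. These are the required boundary values. By induction on $i+j$, we get $\widetilde V_{ij}=V_{ij}$ for finite $j$.

In the cancellable case, ending a strategy at date $j$ loses at most $i\kappa\rho^j$. Hence $V_{ij}\uparrow V_{i\infty}$, and (\ref{dprice}) holds for $j=\infty$. Since $W_\infty=\max\{k-s,QW_\infty\}$, Steps 2 and 3 also apply with $j=j-1=\infty$. The remaining statements follow from (\ref{pass}) and (\ref{exer}). $\Box$

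\medskip\noindent
{\it Proof of Corollary \ref{Cor}.}
The dates that receive $u_1,\dots,u_l$ form a strategy for the firm contract $(l,N-l)$. The total payoff is the sum of the payoffs of these strategies with coefficients $u_l-u_{l+1}$. The coefficients are non-negative for $l<N$, and there is only one strategy for $l=N$. So the stated sum is an upper bound.

By (\ref{rec}), $U_i$ and $W_j$ increase with their indices. Hence $\gamma_i\beta_{n-i}$ is non-decreasing in $i$. Suppose that $l'\ge1$ of the weights $u_1,\dots,u_l$ remain. The stated rule uses one of them exactly when the price is at most $\gamma_{l'}\beta_{n-l'}$. By Theorem \ref{ThD}, it is optimal for all $l$ at once. $\Box$

\medskip\noindent
{\it Proof of Theorems \ref{ThMain} and \ref{ThP}.}
For the option with fixed volume, we use $W=F$ and the firm contract. For the put, we use $W=P$ and the cancellable contract. Write $\beta=\beta_W$, let $D$ be as in (\ref{D}), and put
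\[
\Phi(b)=\int W(b,s,k)\,m_A(dk).
\]

{\em Step 1: discretization.} Let $\delta=A/N$, where $N\to\infty$. Take
\[
\rho=e^{-r\delta},\quad S_n=S(n\delta),\quad \kappa=K\int_0^\delta e^{-rt}dt,\quad \theta=\int_0^\delta e^{-qt}dt .
\]
Identify exercise at date $n$ with $u=L$ on $[n\delta,(n+1)\delta)$, and a pass with $u=0$ there. Then the value of a discrete strategy is $J(u)/L$. The functions $U_i$ and $W_j$ are the suprema (\ref{U}) and (\ref{FP}), with $a=i\delta$ and $b=j\delta$, restricted to stopping times on the grid. Hence
\begin{equation}\label{order}
\gamma_i\le K\alpha(i\delta),\qquad \beta_j\ge\beta(j\delta).
\end{equation}

Choose $x_0$ with $\P(\inf_{t\le1}X(t)>-x_0)\ge1/2$. By the strong Markov property, $\P(\sup_{t\le1}X(t)>x)\le2\P(X(1)>x-x_0)$. So $\sup_{t\le1}Z(t)$ is integrable, and
\[
\omega(\e):=\E\sup_{t\le\e}|e^{-rt}Z(t)-1|\to0\qquad\hbox{as }\e\to0 .
\]
Let two stopping times $\tau,\tau'$ differ by at most $\e$, or be both infinite. Apply the strong Markov property at $\tau\wedge\tau'$, and use that $e^{-rt}Z(t)$ is a supermartingale. The corresponding expectations differ by at most $kr\e+s\omega(\e)$ in (\ref{FP}), and by at most $(K+s)\e$ in (\ref{U}). Rounding a stopping time up to the grid and truncating it at the horizon, we obtain
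\begin{equation}\label{conv}
U_i\to U(a,\cdot),\quad W_j\to W(b,\cdot,\cdot)\qquad\hbox{as }\ \delta\to0,\ i\delta\to a,\ j\delta\to b<\infty,
\end{equation}
uniformly on bounded sets. The same holds for the put with $j=b=\infty$.

The measures $\mu_N$ and $m_A$ are carried by $(0,K\alpha(A)]$. They have the same mass, by (\ref{ell}) and Lemma \ref{L1}. Convergence of convex functions implies convergence of their derivatives at the points where the limit is differentiable. Therefore $\mu_N\to m_A$ weakly. By (\ref{dprice}) and (\ref{conv}),
\begin{equation}\label{Vconv}
V_{Nj}(s)\to\Phi(b)\qquad\hbox{if }j\delta\to b<\infty,\hbox{ or if }j=b=\infty .
\end{equation}

{\em Step 2: the lower bound.} Let $j=\lfloor B/\delta\rfloor$, with $j=\infty$ if $T=\infty$. Every strategy of the discrete contract $(N,j)$ ends by time $T$, so it is an admissible control. By (\ref{Vconv}), the price is at least $L\Phi(B)$.

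{\em Step 3: the upper bound.} Let $u=Lv$ be admissible, extended by zero after $T$, and let $y(t)=\int_0^tv$. Put
\[
M_0=0,\qquad M_{n+1}=\lceil y(n\delta)/\delta\rceil .
\]
The increment $M_{n+1}-M_n$ is $\F_{n\delta}$-measurable and equals $0$ or $1$. Let $v_\delta$ be equal to this increment on $[n\delta,(n+1)\delta)$. Then $|\int_0^t(v_\delta-v)|\le2\delta$ for all $t$. Hence, on every path and for every $t_0<\infty$,
\begin{equation}\label{weak}
\int_0^{t_0}v_\delta\,g\,dt\to\int_0^{t_0}v\,g\,dt\qquad\hbox{for all }g\in L_1(0,t_0).
\end{equation}

The strategy $v_\delta$ exercises at most $N$ times, and only at dates $n<T/\delta+1$. If $u\in\U_1$, it exercises exactly $N$ times, with fewer than $B/\delta+2$ passes before the last exercise. So it is admissible for the firm contract with $j=\lceil B/\delta\rceil+2$. If $u\in\U_\le$, it is admissible for the cancellable contract with $j=\lceil T/\delta\rceil+1$, where $j=\infty$ if $T=\infty$. For the put with finite $T$, formulas (\ref{weak}) and (\ref{Vconv}) and dominated convergence give $J(u)\le L\Phi(T)$. This proves (\ref{bounds}) for finite $T$.

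Until Step 6, we consider the option with fixed volume and the perpetual put. Let $t_0$ be a multiple of $A$, with $t_0\ge T+2A$ in the first case. Let $(i_n,j_n)$ be the state of the strategy $v_\delta$ at date $n$. For $t\in[n\delta,(n+1)\delta)$, put
\[
\xi_\delta(t)=\delta^{-1}\rho^n\Delta^1_{i_nj_n}(S_n),\qquad \eta_\delta(t)=\delta^{-1}\rho^n\Delta^0_{i_nj_n}(S_n)
\]
if $i_n,j_n\ge1$, and $\xi_\delta(t)=\eta_\delta(t)=0$ otherwise. Sum the definitions of $\Delta^1$ and $\Delta^0$ along the strategy up to time $t_0$. The value left at $t_0$ is zero in the first case and non-negative in the second. So
\begin{equation}\label{tele}
V_{Nj}(s)\ge\E\int_0^{t_0}e^{-rt}v_\delta(K-S)\,dt+\E\int_0^{t_0}[\,v_\delta\xi_\delta+(1-v_\delta)\eta_\delta\,]\,dt .
\end{equation}

Fix a path and a time $t<\zeta$ at which $S$ is continuous. With $n=\lfloor t/\delta\rfloor$, we have $S_n\to S(t)$, $i_n\delta\to a(t)$ and $j_n\delta\to b(t)$. Also $\theta/\delta\to1$ and $(1-\rho)/\delta\to r$. Time values decrease in the strike, and $U_i$ decreases in the price. Therefore (\ref{loss1}), (\ref{loss0}), (\ref{order}) and (\ref{conv}) give
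\begin{align*}
\liminf\xi_\delta(t)&\ \ge\ \xi(t):=e^{-rt}\,D\big(b(t),\,S(t),\,K\alpha(a(t)+)\big),\\
\liminf\eta_\delta(t)&\ \ge\ \eta(t):=re^{-rt}\,U\big(a(t),\,S(t)/\beta(b(t)+)\big).
\end{align*}
Here ``$+$'' denotes the right limit, and $\beta(\infty+)=\beta(\infty)$. Put $\xi=\eta=0$ for $t\ge\zeta$.

On each path, $\xi$ is bounded on $[0,t_0]$, so $\xi_\delta\wedge\xi\to\xi$ in $L_1(0,t_0)$. With (\ref{weak}), this gives $\liminf\int_0^{t_0}v_\delta\xi_\delta\,dt\ge\int_0^{t_0}v\xi\,dt$. The same argument applies to $(1-v_\delta)\eta_\delta$. We pass to the limit in (\ref{tele}), by dominated convergence in the first term and by Fatou's lemma in the second. Then we let $t_0\to\infty$. The result is
\begin{equation}\label{gap}
\Phi(B)\ \ge\ \frac{J(u)}L+\E\int_0^\zeta[\,v\,\xi+(1-v)\,\eta\,]\,dt .
\end{equation}
Together with Step 2, this shows that the price equals $L\Phi(B)$. This is (\ref{price}), and (\ref{bounds}) for $T=\infty$. The formula for $p$ in Theorem \ref{ThP}(ii) follows from (\ref{Mord}) and Fubini's theorem.

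{\em Step 4: optimal controls.} Existence follows as in Dokuchaev (2010). The admissible set is convex, bounded and closed in $L_2(e^{-rt}dt\times d\P)$, hence weakly compact. On $\U_1$, the functional $J$ is affine, and it is norm continuous by dominated convergence. So it is weakly upper semicontinuous and attains its maximum. For the put, apply this argument to the payoff $(K-S)^+$ and multiply the maximizer by ${\mathbb I}_{\{S<K\}}$.

Let $u$ be optimal. By (\ref{gap}), $v\xi=(1-v)\eta=0$ a.e.\ on $\{t<\zeta\}$. The derivative of an absolutely continuous function vanishes a.e.\ on the preimage of a countable set. By (\ref{ab}), it follows that $v(t)=0$ for a.e.\ $t$ such that $a(t)$ is a jump point of $\alpha$. Likewise, $v(t)=1$ for a.e.\ $t$ such that $b(t)$ is a jump point of $\beta$. So the right limits can be dropped in $v\xi$ and $(1-v)\eta$. By Lemma \ref{L1},
\[
D(b,x,K\alpha(a))>0\iff x>K\alpha(a)\beta(b),\qquad U(a,x/\beta(b))>0\iff x<K\alpha(a)\beta(b).
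\]
This proves (\ref{rule}). For the perpetual put, $\beta(\infty)=\E Y$.

{\em Step 5: uniqueness.} Let $u$ and $\bar u$ be admissible and satisfy (\ref{rule}), with clocks $(a,b)$ and $(\bar a,\bar b)$. We claim that $u\ge\bar u$ a.e.\ on $\{a>\bar a\}$. Where $\bar a=0$, we have $\bar u=0$ a.e. Where $b=0$, we have $u=L$ a.e. On the rest of this set, (\ref{rule}) applies to both controls.

The deterministic function $g_t(x)=\Gamma(x,T-t-x)$ is non-decreasing in $x$. If $u(t)<\bar u(t)$, then (\ref{rule}) gives
\[
g_t(a(t))\le S(t)\le g_t(\bar a(t)).
\]
Since $a(t)>\bar a(t)$, it follows that $S(t)=g_t(x)$ for some rational $x$. This event has probability zero for each $t>0$ if $S(t)$ has no atoms. The claim follows by Fubini's theorem.

Thus $(a-\bar a)^+$ is non-increasing. It starts at zero, so $a\le\bar a$. By symmetry, $a=\bar a$, and $u=\bar u$ a.e. By Step 4, this control is the optimal one.

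{\em Step 6: the limit $L\to\infty$.} From (\ref{U}),
\[
|LU(A,x)-(K-x)^+|\le KrA+x\,\omega(A)\to0 .
\]
For $L\ge1$, the measures $Lm_A$ are carried by $(0,K\alpha(1)]$, and their masses tend to one. So they converge weakly to the unit mass at $K$. By the estimate in Step 1, $P(T-A,s,k)\to P(T,s,k)$ uniformly for bounded $k$. Hence both bounds in (\ref{bounds}) tend to $P(T,s,K)$. $\Box$

\medskip\noindent
{\it Proof of Theorem \ref{ThC}.}
We use the variable $x=\log(s/K)$ and put $\phi(x)=f(Ke^x)$. Let $\Theta_y$ be the shift by $y$, so that $Q=p_1\Theta_y+p_2\Theta_z$. Let $h=\phi-Q\phi$, and let $w_{ij}=\phi+QV_{i-1,j}-QV_{i,j-1}$ be the advantage of exercising. With the convention $w_{0j}^+=w_{i0}^-=0$, equation (\ref{DP}) gives
\[
V_{i-1,j}=QV_{i-1,j-1}+w^+_{i-1,j},\qquad V_{i,j-1}=\phi+QV_{i-1,j-1}+w^-_{i,j-1}.
\]
Hence $w_{ij}=h+Qw^+_{i-1,j}-Qw^-_{i,j-1}$.

Fix $y<0<z$, and let $|x|,p_1,p_2$ be small. The functions $h,w_{12},w_{21}$ are close to $\phi$ on compact sets. So they are positive at $x+y$ and $x+2y$, and negative at $x+z$ and $x+2z$. In particular,
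\[
w_{12}(x+y)=h(x+y)-p_2h^-(x+y+z),\qquad w_{21}(x+z)=h(x+z)+p_1h^+(x+y+z).
\]
It follows that, near $x=0$,
\begin{gather*}
w_{11}=h,\qquad w_{21}=(1+p_1\Theta_y)h,\qquad w_{12}=(1+p_2\Theta_z)h,\\
w_{22}=(1+p_1\Theta_y)(1+p_2\Theta_z)h .
\end{gather*}

Let $\psi(t_1,t_2;p_1,p_2)$ be the zero near the origin of $(1+t_1\Theta_y)(1+t_2\Theta_z)h$. By the implicit function theorem, $\psi$ is $C^2$ in its four arguments near zero. Each $w_{ij}$ changes sign at its zero near the origin, so this zero equals $\log(\gamma_i\beta_j/K)$. The alternating sum of these four zeros vanishes, that is,
\[
\int_0^{p_1}\!\!\int_0^{p_2}\frac{\partial^2\psi}{\partial t_1\partial t_2}(t_1,t_2;p_1,p_2)\,dt_2\,dt_1=0 .
\]
Dividing by $p_1p_2$ and letting $p_1,p_2\to0$, we see that this mixed derivative vanishes at the origin.

Let $g=\phi/\phi'(0)$. For $p_1=p_2=0$, the equation for $\psi$ is
\[
g(\psi)+t_1g(\psi+y)+t_2g(\psi+z)+t_1t_2g(\psi+y+z)=0 .
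\]
At the origin, it gives $\psi'_{t_1}=-g(y)$ and $\psi'_{t_2}=-g(z)$. Taking the mixed derivative, we obtain
\[
g(y+z)=g'(y)g(z)+g(y)g'(z)-g''(0)g(y)g(z),\qquad y<0<z .
\]
Differentiate twice in $z$ and let $z\downarrow0$. This gives
\[
g''=g''(0)\,g'+\big(g'''(0)-g''(0)^2\big)\,g
\]
on $(-\infty,0)$. Differentiating in $y$ instead gives the same equation on $(0,\infty)$. So $g$ solves a linear equation with constant coefficients on $\R$, with $g(0)=0$ and $g'(0)=1$. The characteristic roots are real, because $g$ has only one zero. Distinct roots give the first form of $f$, and a double root gives the second. $\Box$

\section*{References}
\setlength{\parindent}{0pt}\setlength{\parskip}{4pt}

Ano, K. (2026). Multiple stopping problems for one-dimensional It\^o diffusions. arXiv:2612.43134.

Bank, P., and F\"ollmer, H. (2003). American options, multi-armed bandits, and optimal consumption plans: a unifying view. In: {\it Paris-Princeton Lectures on Mathematical Finance 2002}. Springer, 1--42.

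Bardou, O., Bouthemy, S., and Pag\`es, G. (2010). When are swing options bang-bang? {\it International Journal of Theoretical and Applied Finance} {\bf 13}, 867--899.

Basei, M., Cesaroni, A., and Vargiolu, T. (2014). Optimal exercise of swing contracts in energy markets: an integral constrained stochastic optimal control problem. {\it SIAM Journal on Financial Mathematics} {\bf 5}, 581--608.

Bayraktar, E. (2026). The end-of-month option in futures contracts and the Gittins index of holding the underlying. arXiv:2610.21196.

Bender, C., and Dokuchaev, N. (2016). A first-order BSPDE for swing option pricing. {\it Mathematical Finance} {\bf 26}, 461--491.

Benth, F.E., Lempa, J., and Nilssen, T.K. (2011). On the optimal exercise of swing options in electricity markets. {\it Journal of Energy Markets} {\bf 4}, no.~4, 3--28.

Breeden, D.T., and Litzenberger, R.H. (1978). Prices of state-contingent claims implicit in option prices. {\it Journal of Business} {\bf 51}, 621--651.

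Carmona, R., and Touzi, N. (2008). Optimal multiple stopping and valuation of swing options. {\it Mathematical Finance} {\bf 18}, 239--268.

De Angelis, T., and Kitapbayev, Y. (2018). On the optimal exercise boundaries of swing put options. {\it Mathematics of Operations Research} {\bf 43}, 252--274.

Derman, C., Lieberman, G.J., and Ross, S.M. (1972). A sequential stochastic assignment problem. {\it Management Science} {\bf 18}, 349--355.

Dokuchaev, N. (2010). Controlled options: derivatives with added flexibility. arXiv preprint, December 2010; revised October 2011.

Hok, J., and Tse, A.S.L. (2024). FX open forward. {\it Quantitative Finance} {\bf 24}.

Jaillet, P., Ronn, E.I., and Tompaidis, S. (2004). Valuation of commodity-based swing options. {\it Management Science} {\bf 50}, 909--921.

Leung, T., Yamazaki, K., and Zhang, H. (2015). Optimal multiple stopping with negative discount rate and random refraction times under L\'evy models. {\it SIAM Journal on Control and Optimization} {\bf 53}, 2373--2405.

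Mordecki, E. (2002). Optimal stopping and perpetual options for L\'evy processes. {\it Finance and Stochastics} {\bf 6}, 473--493.

Nash, P. (1980). A generalized bandit problem. {\it Journal of the Royal Statistical Society, Series B} {\bf 42}, 165--169.

Whittle, P. (1980). Multi-armed bandits and the Gittins index. {\it Journal of the Royal Statistical Society, Series B} {\bf 42}, 143--149.

\end{document}
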